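# Optimal Error Exponents of Constant-Energy Coherent-State Codes under Unknown Attenuation and Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum receivers that outperform conventional detection are usually tuned to the amplitude of the incoming light. We determine how much of their advantage remains when one measurement has to serve every attenuation level. For each finite constant-energy code of coherent states, in any number of modes and with known phase and thermal noise, we give a closed formula for the best high-energy error exponent per received photon, optimized over all quantum measurements. The same number is the limit of the best uniform exponent on a compound attenuation channel whose range of attenuations grows. For pure loss it is the minimum of $2-|1+c|^2/2$ over the normalized inner products $c$ of distinct codewords. In that case phase-shift keying keeps exactly one half of the Helstrom exponent, and pulse-position modulation keeps three quarters, which is more than direct detection achieves. For binary phase-shift keying, every fixed receiver other than the homodyne receiver is worse than it by an unbounded factor along a sequence of amplitudes.

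## I. Introduction

On the classical Gaussian channel, the decoder of a constant-energy code need not know the channel gain, because choosing the codeword of largest correlation is optimal for every gain. The quantum-optimal measurement for coherent states [2] does depend on the received amplitude, and so do the receivers of Kennedy [3] and Dolinar [4]. Cacioppo, Nötzel and Rosati [1] proposed to address this dependence with the compound channel model. They showed that a Kennedy receiver tuned to the weaker of two pure-loss channels can perform poorly on the pair. This leaves open what the best receiver can do, and whether the sensitivity to loss belongs to particular designs or to all quantum measurements.

We answer this question at the level of error exponents, for all finite constant-energy coherent-state codes and every known level of Gaussian noise. If $t^2$ signal photons arrive on average, we ask for the largest $r$ such that one measurement, chosen without knowledge of $t$, has error probability at most $e^{-rt^2+o(t^2)}$. For pure loss our formula gives the last column of the following table. Here $d$ is the minimum distance of the constellation on the unit circle.

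| Modulation | Optimum, known loss | Conventional receiver | Optimum, unknown loss |
|---|---|---|---|
| Binary phase-shift keying (BPSK) | $4$ | $2$ (homodyne) | $2$ |
| Phase-shift keying (PSK) | $d^2$ | $d^2/4$ (heterodyne) | $d^2/2$ |
| Pulse-position modulation (PPM) | $2$ | $1$ (direct detection) | $3/2$ |

The converse covers all measurements, including those that estimate the attenuation from the received light and adapt to it. The direct part proves that suitable measurements exist. It does not supply optical circuits for them.

### A. Related Work

For known loss, the optimal exponent is the smallest pairwise Chernoff distance [5], [6]. Without noise it can be approached by displacements, photon counting and feedback [7]. Takeoka and Sasaki [8] proved that homodyne detection is optimal for BPSK among Gaussian measurements.

Bilkis, Rosati and Calsamiglia [9] optimized receivers for two possible transmissivities. Coherent-state discrimination with training copies was studied in [10], [11]. In [11] the optimal error is found for phase-invariant measurements, which do not use an external phase reference.

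Composite quantum hypotheses can be harder to distinguish than their worst pair [12], [13]. Watanabe, Hayashi, Matsuura and Cheng [14] showed that an unknown output rotation reduces the reliability of finite-dimensional classical-quantum channels. The results in [11], [12], [14] rest on invariance under a compact group of unitaries, which is not available for attenuation. We know of no earlier determination of the optimal exponent for unknown attenuation and known phase. Our criterion judges each channel by its own received energy, as in the competitive minimax approach of Feder and Merhav [15].

## II. Notation

The scalar product $\langle z,w\rangle$ on $\mathbb C^k$ is antilinear in $z$, and $z\cdot w:=\sum_jz_jw_j$. A real quadratic form $V(z)$ on $\mathbb C^k=\mathbb R^{2k}$ is identified with its symmetric operator. Its numbers of positive and negative eigenvalues are $n_\pm(V)$. A test is an operator $0\le T\le1$. The Gaussian tail $Q(x):=(2\pi)^{-1/2}\int_x^\infty e^{-y^2/2}dy$ extends to an entire function with $Q(x)+Q(-x)=1$.

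Coherent states of $k$ modes are written $|z\rangle$, so that $|\langle w|z\rangle|^2=e^{-|z-w|^2}$. The map taking $\varphi$ to the function $w\mapsto e^{|w|^2/2}\langle\bar w|\varphi\rangle$ is unitary onto the entire functions in $L^2(\pi^{-k}e^{-|w|^2}dw)$ [16].

We fix a noise level $\sigma\ge0$ and put
$$\nu:=2\sigma+1,\qquad \mu:=(\sqrt{\sigma+1}+\sqrt\sigma)^2,$$
so that $\mu+\mu^{-1}=2\nu$. The displaced thermal states are
$$\rho(\alpha):=\frac1{(\pi\sigma)^k}\int e^{-|z-\alpha|^2/\sigma}|z\rangle\langle z|\,dz,\tag{1}$$
with $\rho(\alpha):=|\alpha\rangle\langle\alpha|$ if $\sigma=0$. For $\sigma>0$ we have
$$|z\rangle\langle z|\le(1+\sigma)^ke^{|z-\alpha|^2/\sigma}\rho(\alpha),\tag{2}$$
because the factor on the right equals $\|\rho(\alpha)^{-1/2}|z\rangle\|^2$, as one sees in the displaced number basis.

## III. Definitions

In $k$ uses of the Gaussian channel with attenuation parameter $\eta$, the input $\alpha\in\mathbb C^k$ produces the output $\rho(\sqrt\eta\,\alpha)$. The compound attenuation channel of [1] is the family of these channels with $\eta\in[A,B]$.

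**Definition 1 (Code, Receiver).** A constant-energy code $\mathcal C$ consists of $M\ge2$ distinct unit vectors $u_1,\dots,u_M\in\mathbb C^k$. Its correlations are $c_{ml}:=\langle u_l,u_m\rangle$. At energy $E$, message $m$ is sent as $\sqrt E\,u_m$ and received as $\rho(tu_m)$, where $t=\sqrt{\eta E}$. A receiver is a POVM $D=\{D_m\}_{m=1}^M$. Its error probability is
$$P_D(t):=\max_m\operatorname{tr}\big((1-D_m)\rho(tu_m)\big).$$

**Definition 2 (Exponents).** The universal exponent of $\mathcal C$ is
$$U(\mathcal C):=\sup_D\ \liminf_{t\to\infty}\ -t^{-2}\ln P_D(t).$$
For $0<A\le B$, a number $r$ is achievable on $[A,B]$ if there are energies $E_n\to\infty$ and receivers $D^{(n)}$ such that
$$P_{D^{(n)}}(\sqrt{\eta E_n})\le e^{-r\eta E_n}\quad\text{for all }\eta\in[A,B].$$
The supremum of these $r$ is the compound exponent $U_{[A,B]}(\mathcal C)$.

In the second definition the receiver may depend on $A$, $B$ and the energy. Hence $U(\mathcal C)\le U_{[A,B]}(\mathcal C)$. The right side depends on the interval only through $B/A$, and is nonincreasing in this ratio. For $A=B$ it is the known-loss exponent $\min_{m\ne l}|u_m-u_l|^2/\mu$ [6], [17], which we use only for comparison.

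## IV. Results

We pass from two messages to many by means of a recent one-shot inequality. Cheng and Liu [6] proved it with constant $8$, and Lee and Lami obtained the form below.

**Lemma 3 ([18, Theorem 1]).** For positive trace-class operators $Y_1,\dots,Y_M$ on a separable Hilbert space, let $\operatorname{Err}(Y_1,\dots,Y_M)$ be the minimum of $\sum_m\operatorname{tr}(Y_m(1-D_m))$ over POVMs. Then
$$\operatorname{Err}(Y_1,\dots,Y_M)\le4\sum_{m<l}\operatorname{Err}(Y_m,Y_l).$$

For $|c|\le1$ with $c\ne1$, let $\omega(c)$ be the largest root of
$$(2\omega-1-\operatorname{Re}c)(2\mu^2\omega+1+\operatorname{Re}c)=(\operatorname{Im}c)^2.\tag{3}$$
Then $(1+\operatorname{Re}c)/2\le\omega(c)<1$, with equality on the left for real $c$. In particular, $\omega(c)=0$ only for $c=-1$. Define
$$R(\omega):=\frac2\nu\left(1-\frac{\mu^2\omega^2}{1+(\mu^2-1)\omega}\right).\tag{4}$$
This function decreases from $2/\nu$ to $0$ on $[0,1]$. Our main result is the following.

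**Theorem 4.** For every $\sigma\ge0$ and every constant-energy code $\mathcal C$,
$$U(\mathcal C)=\lim_{B/A\to\infty}U_{[A,B]}(\mathcal C)=\min_{m\ne l}R(\omega(c_{ml})).$$

Without noise we also obtain a bound that holds at all energies.

**Theorem 5 (Pure Loss).** Let $\sigma=0$. For every constant-energy code,
$$U(\mathcal C)=\min_{m\ne l}\Big(2-\tfrac12|1+c_{ml}|^2\Big).$$
This exponent is attained by a single receiver which satisfies, for all $m$ and all $t\ge0$,
$$\operatorname{tr}\big((1-D_m)\rho(tu_m)\big)\le8\sum_{l\ne m}e^{-(1-|c_{ml}|^2)t^2}Q(|1-c_{ml}|t).\tag{5}$$

**Remark 6.** For unit vectors $u,v$ with correlation $c$,
$$2-\tfrac12|1+c|^2=(1-|c|^2)+\tfrac12|1-c|^2,\qquad |u-v|^2=(1-|c|^2)+|1-c|^2.$$
The component of $u-v$ orthogonal to the mode $v$ thus counts as it would for known loss. The component inside that mode counts one half.

**Theorem 7 (Standard and Optimal Codes).** Let $\sigma\ge0$.

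1. A constant-energy code in one mode with minimum distance $d$ has $U(\mathcal C)=d^2/(2\nu)$.
2. An orthogonal code, such as PPM, has $U(\mathcal C)=\dfrac{\mu^2+2}{\nu(\mu^2+1)}$.
3. Among constant-energy codes with $M$ messages and any number of modes, the largest universal exponent is $R\big(\frac{M-2}{2M-2}\big)$. It is attained by the regular simplex.

The proofs translate between tests and holomorphic functions. A test $T$ defines the entire function
$$h(z,w)=\frac{\langle\bar w|T|z\rangle}{\langle\bar w|z\rangle}.\tag{6}$$
A small error on one ray of amplitudes bounds $h$, and a small error on the other ray bounds $1-h$. For the direct part we construct a function with these bounds and turn it into a test with the next lemma. It is a vector version of the harmonic-mean bound on the binary error in [6].

**Lemma 8.** Let $(\varphi_j,\varphi_j')$ and $(\psi_l,\psi_l')$ be arbitrary families of pairs of vectors such that, for all $j,l$,
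$$\langle\psi_l|\varphi_j\rangle=\langle\psi_l|\varphi_j'\rangle+\langle\psi_l'|\varphi_j\rangle.$$
Then there is a test $T$ such that, for all $j,l$,
$$\langle\varphi_j|T|\varphi_j\rangle\le2\|\varphi_j'\|^2,\qquad\langle\psi_l|(1-T)|\psi_l\rangle\le2\|\psi_l'\|^2.$$

Binary tests can then be combined without knowledge of $t$.

**Lemma 9.** Suppose that for $m\ne l$ there are tests $T_{ml}=1-T_{lm}$ and positive functions $\varepsilon_{ml}$ with $\operatorname{tr}(T_{ml}\rho(tu_m))\le\varepsilon_{ml}(t)$ for all $t\ge0$. Then one receiver satisfies, for all $m$ and $t\ge0$,
$$\operatorname{tr}\big((1-D_m)\rho(tu_m)\big)\le4\sum_{l\ne m}\varepsilon_{ml}(t).$$

For the converse we restrict (6) to a complex curve and use the following obstruction. It is in the spirit of the Bernstein–Walsh theory of approximation [19].

**Lemma 10.** Let $I$ be a closed half of the unit circle. Let $\ell$ be a continuous real function on the circle with negative mean and $\ell(-\zeta)=\ell(\zeta)$. For all large real $n$, no function $h$ that is holomorphic in the disc and continuous on its closure satisfies
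$$|h|\le e^{n\ell}\text{ on }I,\qquad|1-h|\le e^{n\ell}\text{ on }-I.$$

The special cases follow quickly from Theorem 4. If $\sigma=0$, then $\mu=\nu=1$ and $\omega(c)=|1+c|/2$. This gives the formula in Theorem 5, and (5) is proved in the direct part below.

For $|c|=1$, equation (3) reads $2\mu^2\omega^2=(1+\operatorname{Re}c)(1+(\mu^2-1)\omega)$. Hence $R(\omega(c))=(1-\operatorname{Re}c)/\nu$, which is part 1 of Theorem 7. Part 2 follows from $\omega(0)=1/2$. For part 3, the inequality $|\sum_mu_m|^2\ge0$ gives a pair with $\operatorname{Re}c_{ml}\ge-1/(M-1)$. This pair has $\omega(c_{ml})\ge\frac{M-2}{2M-2}$, and equality holds for all pairs of the simplex.

## V. Proofs

*Proof of Lemma 8.* In the direct sum of two copies of the Hilbert space, put
$$\tilde\varphi_j:=(\varphi_j-\varphi_j',\ \varphi_j'),\qquad\tilde\psi_l:=(\psi_l-\psi_l',\ -\psi_l').$$
The hypothesis says that $\tilde\varphi_j\perp\tilde\psi_l$ for all $j,l$. Let $\Pi$ project onto the closed span of the $\tilde\psi_l$, and let $T$ be its compression to the first summand. Then
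$$\langle\varphi_j|T|\varphi_j\rangle=\|\Pi((\varphi_j,0)-\tilde\varphi_j)\|^2\le2\|\varphi_j'\|^2.$$
The same computation with $1-\Pi$ gives the second bound. ∎

*Proof of Lemma 9.* Put $\varepsilon_m:=\sum_{l\ne m}\varepsilon_{ml}$. Fix a finite set of pairs $(m,t)$ and a probability distribution $p$ on it. Let
$$Y_m:=\sum_tp(m,t)\,\rho(tu_m)/\varepsilon_m(t).$$
Then $\sum_{m<l}\operatorname{Err}(Y_m,Y_l)\le\sum_{m\ne l}\operatorname{tr}(T_{ml}Y_m)\le1$. Lemma 3 gives $\operatorname{Err}(Y_1,\dots,Y_M)\le4$.

The POVMs form a convex, weak-$*$ compact set on which the error probabilities are affine and continuous. By the minimax theorem, one POVM meets the required bounds on the whole finite set. The finite intersection property gives a POVM that meets all of them. ∎

*Proof of Lemma 10.* Suppose such functions $h_n$ exist for an unbounded set of $n$. At the endpoints of $I$ we have $1\le2e^{n\ell}$, so $\ell\ge0$ there. The function $\ell_0$, equal to $\ell$ on $I$ and to $\max(\ell,0)$ on $-I$, is therefore continuous. Put $\ell_1(\zeta):=\ell_0(-\zeta)$, and extend $\ell,\ell_0,\ell_1$ harmonically to the disc. The maximum principle gives
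$$|h_n|\le2e^{n\ell_0},\qquad|1-h_n|\le2e^{n\ell_1}.\tag{7}$$

Let $\varepsilon:=-\ell(0)/3$, and let $G$ be the component of $\{\ell<-2\varepsilon\}$ in the open disc that contains $0$. By the minimum principle, the closure of $G$ meets the circle. Since $G=-G$, it meets $I$. Hence some $\zeta_1\in G$ has $\ell_0(\zeta_1)<0$. By (7), $h_n(\zeta_1)\to0$ and $h_n(-\zeta_1)\to1$. Join these two points by a polygonal path in $G$.

On the circle, $\min(\ell_0,\ell_1)=\ell$. By uniform continuity we can choose $\varrho<1$ such that the path lies in $|\zeta|<\varrho$ and the following holds. For each $|\zeta|=\varrho$, one of $\ell_0,\ell_1$ is at most $\ell(\zeta)+\varepsilon$ throughout the disc of radius $1-\varrho$ around $\zeta$. Cauchy's estimate, applied to $h_n$ or to $1-h_n$, gives
$$|h_n'(\zeta)|\le\frac2{1-\varrho}\,e^{n(\ell(\zeta)+\varepsilon)}$$
for $|\zeta|=\varrho$. The maximum principle extends this to $|\zeta|\le\varrho$. Thus $h_n'\to0$ uniformly on the path, which contradicts the two limits above. ∎

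*Direct Part of Theorem 4 for $\sigma=0$, and Proof of (5).* Let $u,v$ be two codewords with $c=\langle v,u\rangle$. Write $1-c=|1-c|e^{i\vartheta}$. The number
$$x_0:=e^{i\vartheta}+ce^{-i\vartheta}=2\cos\vartheta-|1-c|$$
is real. Let $\hat a_v$ be the annihilation operator of the mode $v$, and put $X:=e^{-i\vartheta}\hat a_v+e^{i\vartheta}\hat a_v^\dagger$. Integrating the product of two Gaussian wave functions gives
$$\langle z'|1\{X>x\}|z\rangle=\langle z'|z\rangle\,Q\big(x-e^{-i\vartheta}\langle v,z\rangle-e^{i\vartheta}\langle z',v\rangle\big).\tag{8}$$
Let $\Pi_v$ project all modes orthogonal to $v$ onto the vacuum. It commutes with $X$ and fixes each $|t'v\rangle$. Put
$$\varphi_t':=\Pi_v\,1\{X>x_0t\}|tu\rangle.$$
By (8), for all $t,t'\ge0$,
$$\langle t'v|\varphi_t'\rangle=\langle t'v|tu\rangle\,Q(e^{i\vartheta}(t-t')),\qquad\|\varphi_t'\|^2=e^{-(1-|c|^2)t^2}Q(|1-c|t).$$
Define $\psi'_{t'}$ in the same way with $u$ and $v$ exchanged. This replaces $\vartheta$ by $-\vartheta$ and leaves the formula for the norm unchanged. After complex conjugation,
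$$\langle\psi'_{t'}|tu\rangle=\langle t'v|tu\rangle\,Q(e^{i\vartheta}(t'-t)).$$
The two inner products add up to $\langle t'v|tu\rangle$. Lemmas 8 and 9 now give (5). The exponent follows from $Q(x)\le e^{-x^2/2}$ for $x\ge0$ and Remark 6. ∎

The two remaining proofs use a family of quadratic forms. Fix codewords $u,v$. The vectors $u+v$ and $i(u-v)$ have a real scalar product, so a unitary change of modes makes both real. We may thus assume $v=\bar u$. Writing $u=p+iq$ with $p,q\in\mathbb R^k$, we have
$$2|p|^2=1+\operatorname{Re}c,\qquad2\,p\cdot q=\operatorname{Im}c.$$
We decompose each $z\in\mathbb C^k$ as $z=(x_z+iy_z)u+z^\perp$, where $\langle u,z^\perp\rangle=0$.

Given $\omega\in(0,1)$, define $0<\theta\le\gamma<\pi/2$ and $\beta\in(0,\infty]$ by
$$\sec\theta=1+\frac{1-\omega}{\nu\mu\omega},\qquad\tan\gamma=\nu\tan\theta,\qquad\coth\beta=\nu.$$
The half-angle formulas give
$$\cot\gamma\cot\frac\theta2=\frac{\mu\omega}{1-\omega},\qquad\tan\gamma\cot\frac\theta2=\mu+\frac1{\mu\omega},\qquad\coth\frac\beta2=\mu.\tag{9}$$
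Dividing the first two identities shows that $R(\omega)=\frac2\nu\sin^2\gamma$. For $s\in[0,1]$ put
$$\phi_s(z):=\frac{\cos(\gamma+s\theta)}{\cos(\gamma-s\theta)}x_z^2+\frac{\sin(\gamma+s\theta)}{\sin(\gamma-s\theta)}y_z^2+e^{2s\beta}|z^\perp|^2,\qquad V_s(z):=\phi_s(z)-|z|^2,$$
$$F_s(z,w):=V_s(z)+V_{1-s}(w)+|z-\bar w|^2=\phi_s(z)+\phi_{1-s}(w)-2\operatorname{Re}(z\cdot w).$$
If $\sigma=0$, some coefficients are infinite. We then evaluate these forms only where the corresponding coordinates vanish, and omit those terms.

We have $V_0=0$. For $s>0$,
$$V_s(z)=-\frac{2x_z^2}{1+\cot\gamma\cot s\theta}+\frac{2y_z^2}{\tan\gamma\cot s\theta-1}+(e^{2s\beta}-1)|z^\perp|^2.\tag{10}$$
At $s=1$ the coefficients are $-R(\omega)/(1-\sigma R(\omega))$, $1/\sigma$ and $1/\sigma$. Since $\sigma R(\omega)<1$, this means that
$$V_1(z)=\min_{t\in\mathbb R}\Big(\frac{|z-tu|^2}\sigma-R(\omega)t^2\Big),\quad\text{attained at }t=\frac{x_z}{1-\sigma R(\omega)}.\tag{11}$$
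For $\sigma=0$ this reads $V_1(tu)=-R(\omega)t^2$. With the convention $1/\infty=0$, the form $\Gamma_s:=1+2V_s^{-1}$ is
$$\Gamma_s(\xi)=\cot(s\theta)H(\xi)+\coth(s\beta)|\xi^\perp|^2,\qquad H(\xi):=y_\xi^2\tan\gamma-x_\xi^2\cot\gamma.\tag{12}$$

Finally, for $a,b\in\mathbb R$ and $\lambda=s+i\tau$ in the strip $0\le s\le1$, put
$$g(\lambda):=a\cos(\gamma-\theta\lambda)+ib\sin(\gamma-\theta\lambda)=a_\tau\cos(\gamma-s\theta)+ib_\tau\sin(\gamma-s\theta),$$
where $a_\tau:=a\cosh\theta\tau+b\sinh\theta\tau$ and $b_\tau:=a\sinh\theta\tau+b\cosh\theta\tau$. The *curve through $z$* is
$$f(\lambda):=g(\lambda)u+e^{\beta(1/2-\lambda)}z^\perp,\tag{13}$$
with $a,b$ chosen so that $f(1/2)=z$. For $\sigma=0$ we require $z^\perp=0$ and omit the last term.

**Lemma 11.**

(a) Along each curve (13), $\phi_{\operatorname{Re}\lambda}(f(\lambda))$ is harmonic in $\lambda$.

(b) If $\sigma>0$, the function $(\lambda,z)\mapsto\phi_{\operatorname{Re}\lambda}(z)$ is plurisubharmonic for $0<\operatorname{Re}\lambda<1$.

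(c) The minimum of $\Gamma_{1/2}$ over unit vectors of $i\mathbb R^k$ is zero if $\omega=\omega(c)$ and negative if $\omega>\omega(c)$.

Parts (a) and (b) say that $\phi_s$ is a complex Monge–Ampère interpolation of weights in the sense of Semmes [20]. We verify them directly.

*Proof.* (a) Substitution gives
$$\phi_s(f(\lambda))=\tfrac12(a_\tau^2+b_\tau^2)\cos2s\theta+\tfrac12(a^2-b^2)\cos2\gamma+e^\beta|z^\perp|^2.$$
This is harmonic, since $a_\tau^2+b_\tau^2$ is a linear combination of $e^{\pm2\theta\tau}$.

(b) The term $|e^{\beta\lambda}z^\perp|^2$ is plurisubharmonic. It remains to treat $\Phi(\lambda,\zeta):=\phi_{\operatorname{Re}\lambda}(\zeta u)$ for $\zeta\in\mathbb C$. We have
$$\Phi_{\zeta\bar\zeta}=\frac{\sin2\gamma}{\sin(2\gamma-2s\theta)}>0,\qquad\Phi_\zeta(\lambda,g(\lambda))=a\cos(\gamma+\theta\lambda)-ib\sin(\gamma+\theta\lambda).$$
Every point lies on the graph of some $g$. Consider the complex Hessian of $\Phi$ in the basis $(0,1)$, $(1,g'(\lambda))$. Its first diagonal entry is positive. The off-diagonal entries vanish because $\Phi_\zeta$ is holomorphic along the graph. The second diagonal entry vanishes by (a).

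(c) For $\xi=id$ with $d\in\mathbb R^k$, we have $x_\xi=q\cdot d$ and $y_\xi=p\cdot d$. By (9),
$$\frac{\Gamma_{1/2}(id)}\mu=d\cdot Kd-\frac{(q\cdot d)^2}{1-\omega},\qquad K:=1+\frac{pp^T}{\mu^2\omega}.$$
By the Cauchy–Schwarz inequality, the minimum has the sign of
$$1-\omega-q\cdot K^{-1}q=|p|^2-\omega+\frac{(p\cdot q)^2}{\mu^2\omega+|p|^2}.$$
This is strictly decreasing in $\omega$, and it vanishes exactly when (3) holds. For $c=-1$ it equals $-\omega$. ∎

*Direct Part of Theorem 4 for $\sigma>0$.* We use two classical theorems.

- **Kiselman's minimum principle [21].** If a plurisubharmonic function on $\{0<\operatorname{Re}\lambda<1\}\times\mathbb C^N$ does not depend on $\operatorname{Im}\lambda$, its infimum over $\lambda$ is plurisubharmonic or identically $-\infty$.
- **Hörmander's estimate [22, Theorem 4.4.2].** Let $W$ be plurisubharmonic on $\mathbb C^N$, and let $\alpha$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-W}<\infty$. Then $\bar\partial\chi'=\alpha$ has a solution with $\int|\chi'|^2e^{-W}(1+|\zeta|^2)^{-2}<\infty$.

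Fix $\omega\in(\omega(c),1)$. By Lemma 9 and the continuity of $R$, it suffices to construct tests for the pair $u,\bar u$ with exponents arbitrarily close to $R(\omega)$.

*Step 1: Each $F_s$ has at most one nonpositive eigenvalue, and $F_{1/2}(z,z)>0$ for $z\ne0$.* The form $F_1$ is positive definite on the hyperplane $x_z=0$, and $F_0$ is positive definite on $x_w=0$. Now let $0<s<1$. By Lemma 11(c), some $\xi\in i\mathbb R^k$ has $\Gamma_{1/2}(\xi)<0$. With $j(s):=\sin(s\theta)/\sinh(s\beta)$, equation (12) gives
$$(\Gamma_s+\Gamma_{1-s})(\xi)=\frac{\sin\theta}{\sin(s\theta)\sin((1-s)\theta)}\Big(H(\xi)+\frac{\sinh\beta}{\sin\theta}\,j(s)j(1-s)|\xi^\perp|^2\Big).$$
We have $(\ln j)''=\beta^2/\sinh^2s\beta-\theta^2/\sin^2s\theta<0$. The bracket is therefore largest at $s=1/2$, where it is negative. So $(\Gamma_s+\Gamma_{1-s})(\xi)<0$ for all $s\in(0,1)$.

For invertible symmetric $V$, the two Schur complements of $\left(\begin{smallmatrix}V&L^T\\L&-1\end{smallmatrix}\right)$ give
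$$n_+(V+L^TL)=n_+(V)+n_-(1+LV^{-1}L^T).$$
Take $V=V_s\oplus V_{1-s}$ and $L(z,w)=z-\bar w$, so that $V+L^TL=F_s$. Here $n_+(V)=4k-2$ by (10), and $L^T\xi=(\xi,\xi)$. The form $1+LV^{-1}L^T$ thus takes the negative value $\frac12(\Gamma_s+\Gamma_{1-s})(\xi)$ at $\xi$. Hence $n_+(F_s)\ge4k-1$.

For the second claim take $V=2V_{1/2}$ and $Lz=z-\bar z$. Now $n_+(V)=2k-1$ and $L^T\xi=2\xi$. The value at $\xi$ is $\Gamma_{1/2}(\xi)<0$, so $V+L^TL$ is positive definite.

*Step 2: Separation of the two hypotheses.* Write $\zeta=(z,w)$ and $J(z,w):=(w,z)$, so that $F_{1-s}=F_s\circ J$. By Lemma 11(b), $F_{\operatorname{Re}\lambda}(\zeta)$ is plurisubharmonic in $(\lambda,\zeta)$. In particular it is convex in $s$. By Kiselman's principle, the continuous function
$$\Psi(\zeta):=\min_{0\le s\le1}F_s(\zeta)$$
is plurisubharmonic. Let $\Omega:=\{\zeta\ne0:\Psi(\zeta)\le0\}$.

Let $\Sigma$ be the compact set of $s$ for which $F_s$ is not positive definite. By Step 1, the lowest eigenvalue of $F_s$ is simple on a neighbourhood of $\Sigma$. Choose a corresponding unit eigenvector $e_s$ continuously on $\Sigma\cap[1/2,1]$, and set $e_{1-s}:=-Je_s$. This is consistent if $1/2\in\Sigma$: in that case $Je_{1/2}=\pm e_{1/2}$, and Step 1 excludes the plus sign.

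For $\zeta\in\Omega$, the set $\{s:F_s(\zeta)\le0\}$ is a nonempty interval in $\Sigma$. On it $\operatorname{Re}\langle e_s,\zeta\rangle\ne0$, because $F_s$ is positive definite on the real orthogonal complement of $e_s$. Let $\epsilon(\zeta)$ be the constant sign of this number. Compactness of $\Sigma$ shows that $\epsilon$ is continuous on $\Omega$. It is constant along rays and satisfies $\epsilon(J\zeta)=-\epsilon(\zeta)$.

The set $\Omega_1:=\{F_1\le0,\ x_z>0\}$ is a cone over an ellipsoid, so it is connected. Thus $\epsilon$ takes one value on $\Omega_1$ and the other on $J\Omega_1=\{F_0\le0,\ x_w>0\}$. The two level sets of $\epsilon$ meet the unit sphere in disjoint compact sets. We can therefore choose a smooth $\chi:\mathbb C^{2k}\to[0,1]$ which, for $|\zeta|\ge1$, is constant along rays, locally constant near $\Omega$, equal to $0$ on $\Omega_1$ and equal to $1$ on $J\Omega_1$.

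*Step 3: A holomorphic replacement for $\chi$.* Let $0<\delta<1$. The form $\bar\partial\chi$ is bounded, and outside the unit ball $\Psi>0$ on its support. Apply Hörmander's estimate with
$$W=(1-\delta)\Psi+(2k+1)\ln(1+|\zeta|^2).$$
It gives $\chi'$ such that $h:=\chi-\chi'$ is entire and
$$\int|\chi'|^2e^{-(1-\delta)\Psi}(1+|\zeta|^2)^{-2k-3}d\zeta<\infty.$$
We have $\Psi\le F_1$. Moreover, at each point with $x_z>0$ and $|\zeta|\ge1$, either $F_1>0$ or $\chi=0$. Hence
$$\int_{x_z>0}|h|^2e^{-(1-\delta)F_1}(1+|\zeta|^2)^{-2k-3}d\zeta<\infty.$$
Now $(2k+3)\ln(1+|\zeta|^2)\le\delta|z|^2+\delta|z-\bar w|^2+C_\delta$. With $\kappa:=1+\|V_1\|$, which does not depend on $\delta$, we obtain
$$\int_{x_z>0}\Big(\int|h(z,w)|^2e^{-|z-\bar w|^2}\frac{dw}{\pi^k}\Big)e^{-V_1(z)-\kappa\delta|z|^2}dz<\infty.\tag{14}$$
The same bound holds for $1-h$ with the roles of $z$ and $w$ exchanged.

*Step 4: The test.* For almost every $z$ with $x_z>0$, the inner integral in (14) is finite. It is then the squared norm of a vector $\varphi_z'$ such that
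$$\langle\bar w|\varphi_z'\rangle=h(z,w)\langle\bar w|z\rangle\quad\text{for all }w.$$
Likewise, for almost every $w$ with $x_w>0$ there is a vector $\psi_w'$ with $\langle\psi_w'|z\rangle=(1-h(z,w))\langle\bar w|z\rangle$ for all $z$. Lemma 8 gives a test such that, for these $z$ and $w$,
$$\langle z|T|z\rangle\le2\|\varphi_z'\|^2,\qquad\langle\bar w|(1-T)|\bar w\rangle\le2\|\psi_w'\|^2.$$

Insert this into (1). On the ball $|z-tu|<t$ we have $x_z>0$ and $|z|<2t$. There (11) gives
$$e^{-|z-tu|^2/\sigma}\le e^{-(R(\omega)-4\kappa\delta)t^2}\,e^{-V_1(z)-\kappa\delta|z|^2}.$$
The complement of the ball has Gaussian weight $e^{-t^2/\sigma+o(t^2)}$, and $1/\sigma>R(\omega)$. By (14), there is a constant $C$ such that
$$\operatorname{tr}(T\rho(tu))\le Ce^{-(R(\omega)-4\kappa\delta)t^2}\quad\text{for all }t\ge0.$$
The same argument bounds $\operatorname{tr}((1-T)\rho(t\bar u))$. Since $\delta$ is arbitrary, the direct part follows. ∎

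*Converse Part of Theorem 4.* Let $\sigma\ge0$ and $r>R(\omega(c))$. We find $0<t_0\le t_1$ such that, for all large real $n$, no test satisfies
$$\max\big\{\operatorname{tr}(T\rho(tu)),\ \operatorname{tr}((1-T)\rho(t\bar u))\big\}\le e^{-rt^2}\quad\text{for all }t\in[\sqrt n\,t_0,\sqrt n\,t_1].\tag{15}$$
This suffices. If $u=u_m$, a receiver yields the test $T=1-D_m$, whose two errors are at most $P_D(t)$. Taking $n=AE/t_0^2$ then shows that $r$ is not achievable on $[A,B]$ once $B/A\ge(t_1/t_0)^2$.

*Step 1: A curve with negative mean weight.* Given $\omega$ and a map $f$ on the strip, define for $\operatorname{Re}\lambda=1$
$$t_f(\lambda):=\frac{x_{f(\lambda)}}{1-\sigma R(\omega)},$$
$$\ell_f(\lambda):=\frac{|f(\lambda)-t_f(\lambda)u|^2}\sigma-r\,t_f(\lambda)^2+\big|f(\lambda)-\overline{f(1-\lambda)}\big|^2.$$
For $\sigma=0$, all our maps satisfy $f=t_fu$ on this line, and the first term is omitted. Extend $\ell_f$ to $\operatorname{Re}\lambda=0$ by $\ell_f(1-\lambda):=\ell_f(\lambda)$. Its mean with respect to harmonic measure at $1/2$ is
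$$\langle\ell_f\rangle:=\int_{\mathbb R}\ell_f(1+i\tau)\frac{d\tau}{\cosh\pi\tau}.$$

Let $f$ be the curve (13) through $z$. By Lemma 11(a), the function $F_{\operatorname{Re}\lambda}(f(\lambda),f(1-\lambda))$ is harmonic. It is invariant under $\lambda\mapsto1-\lambda$, and it is $O(e^{2\theta|\tau|})$ with $2\theta<\pi$. Poisson's formula for the strip therefore applies. Together with (11) it gives
$$\langle\ell_f\rangle=F_{1/2}(z,z)-(r-R(\omega))\langle t_f^2\rangle.\tag{16}$$
We claim that $\omega$ and $z$ can be chosen so that (16) is negative, $a>0$ and $|b|\le a$.

Suppose first that $c\ne-1$, and take $\omega=\omega(c)$. Let $\xi$ be a unit minimizer in Lemma 11(c). Then $\Gamma_{1/2}(\xi)=0$, and the vector $\Gamma_{1/2}\xi$ is orthogonal to $i\mathbb R^k$, hence real. Put
$$z:=V_{1/2}^{-1}\xi=\tfrac12(\Gamma_{1/2}\xi-\xi).$$
Then $z-\bar z=-\xi$ and $V_{1/2}(z)=-1/2$, so $F_{1/2}(z,z)=0$. By (10), the curve through $z$ has
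$$a=-\frac{x_\xi}{2\sin\gamma\sin(\theta/2)},\qquad b=\frac{y_\xi}{2\cos\gamma\sin(\theta/2)}.$$
By (12), $\Gamma_{1/2}(\xi)=0$ forces $x_\xi\ne0$ and $H(\xi)\le0$. The latter says $|b|\le|a|$. Replacing $\xi$ by $-\xi$ if necessary gives $a>0$, and (16) is negative.

If $c=-1$, take $a=1$, $b=0$ and $z^\perp=0$, and let $\omega\to0$. Then $\theta,\gamma\to\pi/2$, so
$$F_{1/2}(z,z)=4\cos\gamma\cos(\theta/2)\cos(\gamma-\theta/2)\to0,\qquad t_f\ge\cos(\gamma-\theta)\to1.$$
Since $r>R(0)$, the mean (16) is negative for small $\omega$. This proves the claim.

*Step 2: Restriction to a bounded range of amplitudes.* The conditions on $a,b$ imply $a_\tau>0$ and $|b_\tau|\le a_\tau$. Hence
$$0<a_\tau\cos\gamma\le\operatorname{Re}g\le|g|\le a_\tau.$$
At each end of the strip, $g$ therefore tends uniformly to $0$ or to $\infty$. For $0<\delta<1$ put
$$f_\delta(\lambda):=\Big(\delta+\frac{g(\lambda)}{1+\delta g(\lambda)}\Big)u+e^{\delta\lambda^2+\beta(1/2-\lambda)}z^\perp.$$
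This map is holomorphic in the strip and continuous on its compactification by the two ends. Also $t_{f_\delta}$ takes values in a compact interval $[t_0,t_1]\subset(0,\infty)$. If $\sigma=0$, then $\gamma=\theta$, so $g$ is real on $\operatorname{Re}\lambda=1$ and $f_\delta=t_{f_\delta}u$ there.

Since $|g/(1+\delta g)|\le|g|$, we have $|\ell_{f_\delta}|\le Ce^{2\theta|\tau|}$ uniformly in $\delta$. Dominated convergence gives $\langle\ell_{f_\delta}\rangle<0$ for small $\delta$. Fix such a $\delta$, and write $f$ for $f_\delta$ from now on.

*Step 3: Contradiction.* Suppose $T$ satisfies (15). With $h$ as in (6), put
$$h_n(\lambda):=h\big(\sqrt n\,f(\lambda),\sqrt n\,f(1-\lambda)\big).$$
Since $T^2\le T$, we have $|h(z,w)|^2\le\langle z|T|z\rangle e^{|z-\bar w|^2}$. On $\operatorname{Re}\lambda=1$, apply (15) with $t=\sqrt n\,t_f(\lambda)$, together with (2) if $\sigma>0$. This gives
$$|h_n|^2\le(1+\sigma)^ke^{n\ell_f}.$$
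On $\operatorname{Re}\lambda=0$, the same argument with $\langle\bar w|(1-T)|\bar w\rangle$ gives
$$|1-h_n|^2\le(1+\sigma)^ke^{n\ell_f}.$$
The map $\lambda\mapsto\tan(\frac\pi2(\lambda-\frac12))$ takes the strip to the unit disc and its boundary lines to opposite half circles. It turns $\lambda\mapsto1-\lambda$ into $\zeta\mapsto-\zeta$. Lemma 10, applied to $\ell_f/2$ plus a small positive constant, excludes these two bounds for large $n$. ∎

## VI. Application: Can the Kennedy Receiver Be Made Loss-Independent?

The example in [1] uses the BPSK code $\{+1,-1\}$. For pure loss, a Kennedy receiver tuned to the true amplitude has error $e^{-4t^2}$. The homodyne receiver $D_\pm=1\{\pm X>0\}$, where $X=\hat a+\hat a^\dagger$, needs no tuning. At noise level $\sigma$ its error is $Q(2t/\sqrt\nu)\le e^{-2t^2/\nu}$. By Theorem 7 it attains the universal exponent. In fact it is singled out among all measurements.

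**Theorem 12.** Let $\sigma\ge0$, and let $D$ be any receiver for the one-mode code $\{+1,-1\}$ other than the homodyne receiver. Then there are $\varepsilon>0$ and $t_j\to\infty$ such that
$$P_D(t_j)\ge e^{\varepsilon t_j-2t_j^2/\nu}\ge e^{\varepsilon t_j}Q(2t_j/\sqrt\nu).$$

*Proof.* We use the sector argument from the proof of Hardy's uncertainty principle [23]. Suppose that $P_D(t)\le e^{-2t^2/\nu+o(t)}$. Taking $t=\nu x$, and using (2) if $\sigma>0$, we get for real $x\to\infty$
$$\langle x|D_-|x\rangle\le e^{-2x^2+o(x)}.$$
Let $\psi=D_-^{1/2}\varphi$ with $\|\varphi\|\le1$, and define the entire function
$$L(\zeta):=(2\pi)^{-1/4}\int\overline{\psi(X)}\,e^{-X^2/4+\zeta X}dX.$$
The Cauchy–Schwarz inequality gives $|L(x+iy)|\le e^{x^2}$. For real $x$ we have $L(x)=e^{x^2}\langle\psi|x\rangle$. So for each $\varepsilon>0$ there is $C_\varepsilon\ge1$ with $|L(x)|\le C_\varepsilon e^{\varepsilon x}$ for $x\ge0$.

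For $\delta>0$, the function $L(\zeta)e^{-\varepsilon\zeta+i\delta\zeta^2}$ has order at most two. It is bounded by $C_\varepsilon$ on the positive real axis and on the ray $x=2\delta y>0$. These rays enclose an angle smaller than $\pi/2$, so the Phragmén–Lindelöf principle gives the same bound between them. Letting $\delta\to0$, and arguing likewise in the lower quadrant, shows that $L(\zeta)e^{-\varepsilon\zeta}$ is bounded in the right half-plane.

Its boundary values are square integrable by Plancherel's theorem, so it belongs to the Hardy space $H^2$. The Paley–Wiener theorem gives $\psi=0$ almost everywhere on $X>\varepsilon$. As $\varepsilon$ and $\varphi$ were arbitrary, $D_-\le1\{X<0\}$. By symmetry, $D_+\le1\{X>0\}$. Since $D_++D_-=1$, both are equalities, and $D$ is the homodyne receiver. ∎

Thus no modification of the Kennedy or Dolinar receiver, and no other fixed measurement, can improve on homodyne detection at one amplitude without being worse at another.

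Theorem 5 also gives the exact value of a pilot on the pure-loss channel. Send the BPSK symbol together with a pilot of $N$ times its energy, through the same channel. The code is
$$u_\pm=\frac{(\sqrt N,\pm1)}{\sqrt{N+1}},\qquad c=\frac{N-1}{N+1}.$$
The best universal exponent per received *data* photon, over all joint measurements on pilot and data, is
$$(N+1)\,U(\mathcal C)=4-\frac2{N+1}.$$
A pilot of the same energy as the symbol raises the exponent from $2$ to $3$, and no finite pilot restores the Helstrom value $4$. If the pilot photons are counted as well, the exponent is $2(2N+1)/(N+1)^2$, which is largest at $N=0$.

## VII. Conclusion

We have determined the optimal high-energy error exponent of every finite constant-energy coherent-state code when the attenuation is unknown and the phase and noise level are known. For BPSK, none of the quantum advantage over homodyne detection survives. For PSK and PPM under pure loss, loss-independent measurements beat heterodyne and direct detection respectively, but fall short of the Helstrom exponent.

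For a bounded range of attenuations, our formula is a lower bound on the compound exponent, and it becomes exact as the range grows. We have not determined the exponent for a given finite range, or for codes of unequal energies. An optical implementation of the PPM receiver with exponent $3/2$ also remains open.

## References

[1] A. Cacioppo, J. Nötzel and M. Rosati, "Compound channel capacities under energy constraints and application," arXiv:2105.04274, 2021.

[2] C. W. Helstrom, *Quantum Detection and Estimation Theory*. Academic Press, 1976.

[3] R. S. Kennedy, "A near-optimum receiver for the binary coherent state quantum channel," *MIT RLE Quarterly Progress Report* 108, 1973.

[4] S. J. Dolinar, "An optimum receiver for the binary coherent state quantum channel," *MIT RLE Quarterly Progress Report* 111, 1973.

[5] K. Li, "Discriminating quantum states: The multiple Chernoff distance," *Ann. Statist.* 44(4), 2016.

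[6] H.-C. Cheng and P.-C. Liu, "Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics," arXiv:2606.06246, 2026.

[7] R. Nair, S. Guha and S.-H. Tan, "Realizable receivers for discriminating arbitrary coherent-state waveforms and multi-copy quantum states near the quantum limit," arXiv:1212.2048, 2012.

[8] M. Takeoka and M. Sasaki, "Discrimination of the binary coherent signal: Gaussian-operation limit and simple non-Gaussian near-optimal receivers," *Phys. Rev. A* 78, 022320, 2008.

[9] M. Bilkis, M. Rosati and J. Calsamiglia, "Reinforcement-learning calibration of coherent-state receivers on variable-loss optical channels," arXiv:2203.09807, 2022.

[10] G. Sentís, M. Guţă and G. Adesso, "Quantum learning of coherent states," *EPJ Quantum Technol.* 2, 17, 2015.

[11] F. Zoratti, N. Dalla Pozza, M. Fanizza and V. Giovannetti, "An agnostic-Dolinar receiver for coherent states classification," arXiv:2106.11909, 2021.

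[12] F. Hiai, M. Mosonyi and M. Hayashi, "Quantum hypothesis testing with group symmetry," *J. Math. Phys.* 50, 103304, 2009.

[13] M. Mosonyi, Z. Szilágyi and M. Weiner, "On the error exponents of binary state discrimination with composite hypotheses," *IEEE Trans. Inf. Theory* 68(2), 2022.

[14] K. Watanabe, M. Hayashi, T. Matsuura and H.-C. Cheng, "Universality sacrifices reliability in classical-quantum channel coding," arXiv:2610.01941, 2026.

[15] M. Feder and N. Merhav, "Universal composite hypothesis testing: A competitive minimax approach," *IEEE Trans. Inf. Theory* 48(6), 2002.

[16] V. Bargmann, "On a Hilbert space of analytic functions and an associated integral transform," *Comm. Pure Appl. Math.* 14, 1961.

[17] S. Pirandola and S. Lloyd, "Computable bounds for the discrimination of Gaussian states," *Phys. Rev. A* 78, 012331, 2008.

[18] K.-Y. Lee and L. Lami, "Sharp pairwise reduction for quantum hypothesis testing," arXiv:2609.28440, 2026.

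[19] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society, 1935.

[20] S. Semmes, "Complex Monge–Ampère and symplectic manifolds," *Amer. J. Math.* 114, 1992.

[21] C. O. Kiselman, "The partial Legendre transformation for plurisubharmonic functions," *Invent. Math.* 49, 1978.

[22] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

[23] G. H. Hardy, "A theorem concerning Fourier transforms," *J. London Math. Soc.* 8, 1933.
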